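\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\title{A Lower Bound for Exact-Degree Graph Construction\\ by Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rank-modulated degree (RMD) graphs and $b$-matching graphs prescribe the degree of every node. Belief propagation (BP) has been proposed for building the shortest graph with these degrees, on the strength of a guarantee for bipartite problems. We show that this guarantee fails to extend even to typical data. Take $n$ independent points from a continuous positive density on a convex body in dimension $d\ge4$, with Euclidean costs and degrees of order $k$, where $k_0\le k\le n^{\delta}$. With high probability the linear relaxation has at least $n/k^{C}$ half-integral odd cycles. This holds for $b$-matching. It also holds for RMD degrees when the density is Lipschitz without flat regions and the ranks use polynomially many neighbors. Synchronous BP then fails to settle from any initialization, and the number of cycles is exactly the total change of degrees needed to repair it. We also show that, for generic data in any dimension $d\ge2$, the fraction of degree sequences with an integral relaxation is independent of the data and has order $n^{-1/8}$.
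\end{abstract}

\section{Introduction and Motivation}

Graph-based learning begins by deciding which samples to link. The $b$-matching graph gives all samples the same degree and minimizes the total edge length \cite{JS,JWC}. For unbalanced data, Qian, Saligrama and Zhao \cite{QSZ} let the degree depend on a density rank $R(x_i)\in[0,1]$, with target $k(\lambda+\phi(R(x_i)))$. They offer two constructions. One links each point to its nearest neighbors and symmetrizes, which changes the degrees. The other enforces the degrees $b_i$ exactly:
\begin{equation}\label{ip}
\min\sum_{i<j}D_{ij}P_{ij}\quad\text{s.t.}\quad \sum_{j\ne i}P_{ij}=b_i,\quad P_{ij}=P_{ji}\in\{0,1\},
\end{equation}
where $D_{ij}=|x_i-x_j|$. They solve (\ref{ip}) by BP, citing the bipartite guarantee of Huang and Jebara \cite{HJ}. But (\ref{ip}) lives on a complete graph. We ask how far the guarantee can be extended to the instances that graph construction produces.

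\medskip\noindent{\bf Example:} Place two unit equilateral triangles far apart and let all degrees be one. Every feasible graph has a long edge. Weight $\frac12$ on the six short edges meets the degrees at cost $3$. So the linear relaxation of (\ref{ip}) is not tight, and BP fails.

\medskip\noindent{\bf Discussion:} On general graphs, the success of BP for matching problems is governed by tightness of the relaxation \cite{BBCZ,SMW}. That leaves open whether tightness is typical. Two familiar approaches do not answer this question.

\smallskip\noindent{\bf (1) Planted Configurations:} A fixed finite pattern appears, approximately, many times in a large sample. Frieze and Pegden \cite{FP} use this to separate the Euclidean traveling salesman problem from its relaxations. At degree $k$, dictating a neighborhood means dictating order $k$ points, at a cost exponential in $k$. This gives nothing when $k/\log n\to\infty$, which is the regime of the limit cut theorem in \cite{QSZ}.

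\smallskip\noindent{\bf (2) Independent Costs:} Fractional matchings have been studied with independent edge costs \cite{LMPS}. In our problem a point has only $d$ coordinates, and moving it changes the costs of all its edges together.

\medskip\noindent{\bf Our Approach:} We move a bounded number of points, leave the rest of the sample as it is, and let a fixed point theorem find the bad position. The cost in probability is polynomial in $k$. For $d\ge4$, $k_0\le k\le n^\delta$ and densities as in Sec.~3, this yields $n/k^C$ odd cycles. To our knowledge it is the first proof of non-tightness for random Euclidean instances with $k\gg\log n$.

The constants are not optimized, and this bound does not cover $d\le3$, $k<k_0$ or $k>n^\delta$. It concerns the relaxation and BP. Program (\ref{ip}) itself can be solved in polynomial time by blossom algorithms \cite{Sch}, and the nearest-neighbor construction of \cite{QSZ} is unaffected.

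Sec.~2 relates BP to the number of odd cycles. Sec.~3 gives the theorems. The local construction is in the appendix.

\section{Odd Cycles: Main Idea}

The argument has three steps.

\smallskip\noindent{\bf (1) Reduction:} BP can settle only if the relaxed optimum has no odd cycle.

\noindent{\bf (2) Local Construction:} A given neighborhood contains a half-integral triangle with probability at least $k^{-C}$.

\noindent{\bf (3) Stability:} A unit change of one degree changes the number of odd cycles by one. This gives concentration and lets us pass to empirical ranks.

\subsection{The Relaxation}

Let $\mathcal P(b)$ be the feasible set of (\ref{ip}) with $P_{ij}\in[0,1]$, and write $D\cdot P$ for the cost. An edge vector $c$ is \emph{balanced} if $\sum_jc_{ij}=0$ for all $i$. Let $L(G)$ be the space of balanced vectors supported in a graph $G$, so that $\dim L(G)\ge|E(G)|-|V(G)|$. A \emph{circuit} is a nonzero balanced vector of minimal support, scaled to have coprime integer entries. We use three standard facts \cite{Roc,Sch,Z82}.

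\smallskip\noindent{\bf (F1)} A circuit is supported on an even cycle, or on two odd cycles that share one vertex or are joined by a path. It has $|c_{ij}|\le2$ and $\sum_j|c_{ij}|\le4$. Every balanced vector is a positive combination of circuits that agree with it in sign on their supports.

\smallskip\noindent{\bf (F2)} For integer $b$, the vertices of $\mathcal P(b)$ are half-integral, and their $\frac12$-edges form vertex-disjoint odd cycles. The same holds if some edges are forbidden.

\smallskip\noindent{\bf (F3)} A feasible $P$ is optimal if and only if there is a \emph{dual} $y\in\mathbb R^n$ whose slacks $s_{ij}=D_{ij}-y_i-y_j$ satisfy $s_{ij}\le0$ when $P_{ij}>0$ and $s_{ij}\ge0$ when $P_{ij}<1$. All optima have the same duals. For $Q\in\mathcal P(b')$,
\begin{equation}\label{gap}
D\cdot Q-D\cdot P=y\cdot(b'-b)+\sum_e|s_e|\,|Q_e-P_e|.
\end{equation}

Call the data \emph{generic} if $D\cdot c\ne0$ for every circuit. For $d\ge2$ almost all data are generic. Indeed, $D\cdot c$ is analytic on the connected set of configurations of distinct points. It is not identically zero, since it has a kink at $x_i=x_j$ when $c_{ij}\ne0$.

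Edges of the polytope $\mathcal P(b)$ are parallel to circuits, so generic data have a unique optimum. Let $N(b)$ be the number of odd cycles formed by its $\frac12$-edges. Then $N(b)\le n/3$, and the relaxation is tight exactly when $N(b)=0$.

\subsection{Stability}

Let $n\ge4$. Call an integer vector $b$ \emph{admissible} if $0\le b_i\le\sqrt n/2$ for all $i$ and at most one entry is zero.

\begin{lem}\label{lip}
(a) If $b$ is admissible, then $\mathcal P(b)\neq\emptyset$.

(b) For generic data, if $b,b'$ are admissible and $\|b-b'\|_1=1$, then $|N(b)-N(b')|=1$.

(c) For generic data, choose a vertex on each odd cycle and change its degree by one, in either direction. The new degree vector has $N=0$.
\end{lem}

\begin{proof}
(a) Put $K=\sqrt n/2$. Take $P$ with entries in $[0,1]$, degrees at most $b$, and maximum total weight. Suppose $u$ is deficient. The set $F=\{u\}\cup\{j:P_{uj}=1\}$ has at most $K$ elements, and all vertices outside it are saturated. Their total degree is at least $n-1-K>K^2$, so some edge $jj'$ disjoint from $F$ has positive weight. Lowering it and raising $uj$ and $uj'$ equally contradicts maximality.

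(b) Say $b'_u=b_u+1$, and let $P,P'$ be the optima. Walk from $u$ along edges on which $P'-P$ is alternately positive and negative, starting with a positive one. The walk can be continued at every vertex other than $u$. Stop at the first vertex that is repeated or lies on an odd cycle of $P$ or $P'$; this may be $u$ at the start. Every edge traversed has $|P'-P|=1$.

Suppose a vertex is repeated. If the cycle so closed is even, the restriction $g$ of $P'-P$ to it is balanced. Both $P+g$ and $P'-g$ are feasible, so uniqueness gives both $D\cdot g>0$ and $D\cdot g<0$. If it is odd, let $Q$ equal $P'$ on the initial path, $\frac12$ on the cycle, and $P$ elsewhere. Then $Q\in\mathcal P(b')$ and $Q\ne P'$, while (\ref{gap}) gives $D\cdot Q\le D\cdot P'$. Both cases are impossible.

So the walk ends on an odd cycle. Suppose this is a cycle of $P$. Rounding it alternately to $0$ and $1$ changes the degree at one vertex only, and we may choose both that vertex and the sign. Hence we obtain $Q\in\mathcal P(b')$ from $P$ by copying $P'$ on the walk and rounding the cycle. The slacks vanish on the cycle, so (\ref{gap}) gives $D\cdot Q\le D\cdot P'$. Thus $P'=Q$ and $N(b')=N(b)-1$. For a cycle of $P'$, exchange the roles of $P$ and $P'$.

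(c) Round every cycle as above. The same dual certifies that the result is optimal.
\end{proof}

\subsection{Belief Propagation}

Let $1\le b_i\le n-2$. In min-sum form \cite{HJ,BBCZ}, synchronous BP iterates
\[
\mu^t_{i\to j}=D_{ij}-\big(b_i\text{-th smallest of }\mu^{t-1}_{\ell\to i},\ \ell\ne i,j\big).
\]
At time $t$, node $i$ selects the senders of its $b_i$ smallest incoming messages. We say BP \emph{settles} if there is a graph $M$ such that, for all large $t$, each node selects exactly its neighbors in $M$.

By Theorem~1 of \cite{BBCZ}, if the relaxation has no fractional optimum, BP started at $\mu^0_{i\to j}=D_{ij}$ settles on the optimal graph. Converses of the following kind go back to \cite{SMW}. We include a proof for exact degrees and arbitrary initial messages.

\begin{lem}\label{bp}
For generic data with $N(b)>0$, BP does not settle from any real initial messages.
\end{lem}

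\begin{proof}
Suppose BP selects $M$ from time $t_0$ on. Let $a_i^t\le\bar a_i^t$ be the $b_i$-th and $(b_i+1)$-th smallest messages into $i$. For $t>t_0$,
\[
D_{ij}\le\bar a_i^{t-1}+a_j^t\quad(ij\in M),\qquad D_{ij}\ge a_i^{t-1}+\bar a_j^t\quad(ij\notin M).
\]
Symmetrize in $i,j$ and average over $t_0<t\le t_0+J$. This gives vectors $y^\pm$ with $D_{ij}\le y_i^++y_j^+$ on $M$ and $D_{ij}\ge y_i^-+y_j^-$ off $M$. By telescoping, $y_i^+-y_i^-\le(\bar a_i^{t_0}-a_i^{t_0})/(2J)$. For $P\in\mathcal P(b)$,
\[
D\cdot(P-M)\ge\sum_i(y_i^--y_i^+)\sum_{j:\,ij\notin M}P_{ij}\ge-O(1/J).
\]
Letting $J\to\infty$ shows that $M$ solves the relaxation, so $N(b)=0$.
\end{proof}

By Lemmas~\ref{lip} and \ref{bp}, among positive admissible vectors, $N(b)$ is exactly the $\ell_1$ distance from $b$ to the set of degree vectors on which BP can settle (for $n\ge16$).

\section{Analysis}

\noindent{\bf Regularity condition:} The points $x_1,\dots,x_n$ are independent with density $f$. Its support is a convex body $\Omega\subset\mathbb R^d$ with $d\ge4$, on which $f$ is continuous and positive.

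\medskip
We first treat degrees that are a fixed function of position. A constant function gives $b$-matching.

\begin{thm}\label{main}
Assume the regularity condition and fix $\Lambda\ge1$. There are $C$ and $k_0$ such that the following holds for $k\ge k_0$ and $n\ge k^C$. Let $\beta:\Omega\to\mathbb Z\cap[k/\Lambda,\Lambda k]$ be measurable and constant on some ball of radius $k^{-2}$ contained in $\Omega$. Put $b_i=\beta(x_i)$. Then
\[
\Pr\big(N(b)\ge n/k^C\big)\ge1-\exp(-n/k^C).
\]
\end{thm}

\begin{proof}
Let $b_0$ be the value of $\beta$ on the ball. A \emph{site} is a point $o$ of the concentric ball of half the radius. Its scale $r$ is defined by $nf(o)\omega_dr^d=b_0$, where $\omega_d$ is the volume of the unit ball. Since $r\asymp(k/n)^{1/d}$, we can choose order $nk^{-2d-1}$ sites whose balls in Lemma~\ref{local} are disjoint. That lemma gives $\mathbb EN\ge n/k^{C'}$.

To resample $x_i$, lower $b_i$ to zero, move the point, and raise $b_i$ again. At degree zero its position has no effect on the optimum. By Lemma~\ref{lip}, $N$ almost surely changes by at most $2\Lambda k$. Azuma's inequality gives
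\[
\Pr(N\le\tfrac12\mathbb EN)\le\exp\big(-(\mathbb EN)^2/(32n\Lambda^2k^2)\big),
\]
which proves the claim for large $C$.
\end{proof}

The main work is in the following lemma, proved in the appendix.

\begin{lem}\label{local}
For $f$ and $\beta$ as in Theorem~\ref{main}, there are $\varrho,C,k_0$ depending only on $f,\Lambda$ with the following property. If $k\ge k_0$ and $n\ge k^{2d+2}$, then for every site $o$, with probability at least $k^{-C}$, the optimum equals $\frac12$ on a triangle inside $B(o,\varrho r)$.
\end{lem}

Next we turn to the empirical ranks of \cite{QSZ}. Fix $0<\alpha<1$ and put $l=\lfloor n^\alpha\rfloor$. Let $g(x_i)$ be the $l$-th nearest-neighbor distance of $x_i$, or the average of the $l/2$-th through $3l/2$-th distances. Set $R(x_i)=n^{-1}\#\{j:g(x_i)\le g(x_j)\}$.

\begin{thm}\label{rmd}
Assume the regularity condition. As in \cite{QSZ}, assume also that $f$ is Lipschitz on $\Omega$ and that $\Pr(|f(x_1)-f(x)|<t)=O(t)$ uniformly in $x\in\Omega$. Let $\rho=\lambda+\phi$ be monotone and positive on $[0,1]$, and put $b_i=\lceil k\rho(R(x_i))\rceil$. There are $C,k_0,\delta>0$ such that, if $k_0\le k\le n^\delta$, the following holds with probability tending to one.

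Every positive admissible $b'$ with $\|b'-b\|_1\le n/k^C$ has $N(b')\ge n/k^C$. In particular BP settles for none of these degree vectors, from any initialization.
\end{thm}

\begin{proof}
Let $p(x)=\Pr(f(x_1)\le f(x))$ and $\beta=\lceil k\rho(p)\rceil$. The assumptions make $p$ Lipschitz and $p(x_1)$ uniform on $[0,1]$. The function $\lceil k\rho\rceil$ has $O(k)$ jumps. So the points $x$ for which $B(x,k^{-2})$ leaves $\Omega$ or carries two values of $\beta$ have mass $O(1/k)$. Hence Theorem~\ref{main} applies to $\beta$.

For some $a\in(0,\frac12)$, Chernoff's bound gives the following with probability tending to one. For all $x_i$ outside a boundary strip of mass $O(n^{-a})$, and all $l/2\le j\le3l/2$, the $j$-th neighbor distance is
\[
\big(j/(n\omega_df(x_i))\big)^{1/d}\big(1+O(n^{-a})\big).
\]
For these points, $g(x_i)$ is therefore a common multiple of $f(x_i)^{-1/d}$ up to relative error $O(n^{-a})$. The absence of flat regions and the Dvoretzky--Kiefer--Wolfowitz inequality give $R(x_i)=p(x_i)+O(n^{-a})$.

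Thus $b_i\ne\beta(x_i)$ only if $x_i$ is in the strip or $p(x_i)$ is within $O(n^{-a})$ of a jump. With probability tending to one, $\sum_i|b_i-\beta(x_i)|=O(k^2n^{1-a})$. For small $\delta$ this is negligible against the bound of Theorem~\ref{main}. Lemmas~\ref{lip} and \ref{bp} finish the proof, with a larger $C$.
\end{proof}

In particular, correcting the parity of $\sum_ib_i$ does not help. The least repair has size $\Theta(n)$ for fixed $k\ge k_0$, and size $n^{1-o(1)}$ for $k_0\le k=n^{o(1)}$. By Lemma~\ref{lip}(c), it never needs to change any single degree by more than one.

Finally, if all degree sequences are counted equally, every generic data set behaves in the same way.

\begin{thm}\label{count}
For generic data in any dimension $d\ge2$, the fraction of degree sequences of simple graphs on $\{1,\dots,n\}$ with $N(b)=0$ depends only on $n$. As $n\to\infty$ it is asymptotic to
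\[
\frac{2^{7/8}\sqrt e\;\Gamma(1/4)}{\Gamma(1/8)}\,n^{-1/8}\approx1.455\,n^{-1/8}.
\]
\end{thm}

\begin{proof}
Consider the hyperplanes $y_i+y_j=D_{ij}$ in $\mathbb R^n$. By genericity, a set of them has a common point if and only if its edges support no circuit, that is, its normals are independent. So the dual of an integral optimum can be perturbed off all the hyperplanes and remain a dual. By (F3) and uniqueness, the sequences with $N(b)=0$ correspond bijectively to the regions of the arrangement.

Zaslavsky's theorem \cite{Z75} counts regions as $\sum_S(-1)^{|S|-\operatorname{rank}S}$, over sets $S$ of hyperplanes with a common point; compare the generic arrangements in \cite{PS}. Here this is the number of graphs in which each component is a tree or has a single cycle, of odd length. Stanley \cite{St} showed that the number of degree sequences is the sum of $\max(1,2^{j-1})$ over the same graphs, where $j$ is the number of cycles.

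Let $W=ze^W$ be the tree function and put $O=\frac14\log\frac{1+W}{1-W}-\frac W2$. Since $1-W\sim\sqrt{2(1-ez)}$, the exponential generating functions of the two counts satisfy
\[
e^{W-W^2/2+O}\sim\Big(\frac2{1-ez}\Big)^{1/8},\qquad
\tfrac12e^{W-W^2/2}(1+e^{2O})\sim\frac1{2\sqrt e}\Big(\frac2{1-ez}\Big)^{1/4}
\]
at their unique dominant singularity $z=1/e$. Singularity analysis \cite[Ch.~VI]{FS} gives the ratio of coefficients.
\end{proof}

\section*{APPENDIX: SUPPLEMENTARY MATERIAL}

Move the site to the origin and rescale so that $r=1$. The ball about the origin on which $\beta=b_0$ now has radius at least of order $k^{1/d}$. Moving points within it does not change the polytope $\mathcal P(b)$. Throughout, $k$ is large, and $C$ denotes constants that depend only on $f$ and $\Lambda$ and may change from line to line.

\subsection*{Proof of Lemma~\ref{local}}

\noindent{\bf Step 1: The gadget.}
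Let $H$ consist of two triangles $T=v_1v_2v_3$ and $T'=v_4v_5v_6$, and six long internally disjoint paths joining $v_i$ to $v_{i+1}$ cyclically. The paths form a Hamilton cycle. All degrees of $H$ are even, and if it has $m$ vertices then it has $h=m+6$ edges. Draw this planar graph in a $2$-plane $\Pi$ through the origin, with unit edges, so that:
\begin{itemize}
\item non-adjacent vertices are more than $1$ apart;
\item each path has two interior vertices more than $3$ apart;
\item each path has a marked interior vertex, its \emph{corner}, whose two edges are not parallel, and the corners are more than $3$ apart.
\end{itemize}
For instance, let the paths leave each triangle vertex so as to split its outer angle into three angles of $100^\circ$, and join them up far away.

Give each vertex $u$ a subspace $S_u\subset\Pi$. For a triangle vertex it is the direction to the centroid. For a corner it is $\Pi$. For any other vertex it is the direction of its edge that leads away from the corner along the path.

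We use $x_1,\dots,x_m$ as gadget points and call the other points the \emph{background}. With $\bar x_u$ the drawn position, put
\[
x_u=\bar x_u+\sigma_u+\tau_u,\qquad\sigma_u\in S_u,\quad\tau_u\in S_u^\perp.
\]
The offsets $\tau_u$ are independent and uniform on balls of radius $k^{-9}$. The vector $\sigma$ has $h$ coordinates.

The derivative of $\sigma\mapsto(D_e)_{e\in H}$ at the drawing is block triangular. It has an invertible $3\times3$ block for each triangle, an invertible $2\times2$ block for each corner, and a nonzero entry for each other vertex. Fix a small ball $\Sigma$ about $\sigma=0$, such that the listed properties persist on $2\Sigma$ and gadget points stay at least $0.9$ apart. By the inverse function theorem there is $\epsilon\in(0,\frac1{10})$ such that, for all offsets, each length vector in $[1-2\epsilon,1+2\epsilon]^H$ is attained at some $\sigma\in\Sigma$ depending continuously on it. We take $\epsilon$ so small that non-adjacent gadget points stay more than $1+2\epsilon$ apart.

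Call an edge \emph{near-unit} if its length is within $2\epsilon$ of $1$. Fix balls $B_0\subset\dots\subset B_{h+3}=B$ about the origin, with the gadget always inside $B_0$ and with radii increasing by $2(h+2)$. The constant $\varrho$ is the radius of $B$. An edge \emph{meets} a ball if it has an endpoint there. Let $I$ be the set of indices of background points in $B$.

A graph $G$ is \emph{$\eta$-tied} if its edges meeting $B$ are near-unit and, for some $\bar P$, the vectors $\bar P\pm c/k$ are feasible and cost at most $\eta$ above the optimum for every circuit $c\in L(G)$. Subgraphs of tied graphs are tied.

A graph $G$ is \emph{controllable from $B_t$} if $L(G)$ has a basis of circuits $c_1,\dots,c_q$ such that the Jacobian of $(D\cdot c_j)_{j\le q}$, with respect to some set of at most $q$ points of $B_t$, has a right inverse of norm at most $k^C$.

The next two lemmas are proved below. Their probability bounds are uniform in $n$, $\beta$ and the site.

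\begin{lem}\label{scale}
With probability tending to one as $k\to\infty$, the background has the following property. For every placement of the gadget points in $B$, some dual satisfies, on all edges meeting $B$,
\[
s_e\ge\epsilon\ \text{ if }D_e\ge1+2\epsilon,\qquad s_e\le-\epsilon\ \text{ if }D_e\le1-2\epsilon.
\]
\end{lem}

\begin{lem}\label{general}
There is a constant $C_0>0$ such that, for $\eta=k^{-C_0}$ and with probability tending to one as $k\to\infty$, the background and offsets satisfy $|I|\le Ck$ and the following for every $\sigma\in\Sigma$.

Let $t\le h+1$, and let $G$ be $\eta$-tied with $\dim L(G)\le h+1$. Suppose restriction to the edges meeting $B_t$ is injective on $L(G)$. Then $G$ is controllable from $B_{t+1}$, and $\dim L(G)\le h$.
\end{lem}

Fix a background and offsets satisfying both lemmas.

\medskip\noindent{\bf Step 2: An optimum with a half-integral triangle.}
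For $\ell$ in the box $[1-2\epsilon,1+2\epsilon]^H$, let $\mathcal O(\ell)$ be the set of restrictions to $H$ of the optima at the corresponding $\sigma$. It is nonempty, convex and compact, and its graph is closed. Apply Kakutani's theorem, on the product of the box with $[0,1]^H$, to
\[
(\ell,z)\mapsto\Big(\operatorname*{argmax}_{\ell'}\sum_{e\in H}\ell'_e(z_e-\tfrac12)\Big)\times\mathcal O(\ell).
\]
At a fixed point, $z_e>\frac12$ would force $\ell_e=1+2\epsilon$, and then $z_e=0$ by Lemma~\ref{scale}. Likewise $z_e<\frac12$ is impossible. So at some $\sigma\in\Sigma$ an optimum equals $\frac12$ on all of $H$. Call this configuration $x$. It need not be generic.

Fix these values on $H$. The remaining degrees are integers, so by (F2) we may take the optimum half-integral. Its $\frac12$-edges form a graph with even degrees. Delete the edges of $T$ and $T'$, and take the component containing the Hamilton cycle. If it has an odd number of edges, put $T'$ back. The result has an Euler tour of even length.

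Adding $\pm\frac12$ alternately along the tour preserves feasibility with either starting sign, and so preserves optimality. We obtain a half-integral optimum $P$ that \emph{equals $\frac12$ on $T$ and is integral on every other edge at $v_1,v_2,v_3$}.

\medskip\noindent{\bf Step 3: Making the triangle persist.}
Call a circuit $c$ \emph{cheap} if $P+c/4$ is feasible and $D\cdot c\le\eta$. By (\ref{gap}), such a circuit has $\sum_e|s_e||c_e|\le\eta<\epsilon$. Its edges meeting $B$ are therefore near-unit.

The union $\Gamma$ of the supports of at most $h+1$ cheap circuits $c_j$ is $\eta$-tied. To see this, take
\[
\bar P=P+\frac1{8(h+1)}\sum_jc_j.
\]
On an edge where $P$ is integral, the $c_j$ cannot have opposite signs. So on $\Gamma$ the entries of $\bar P$ are at least $1/(8(h+1))$ away from $0$ and $1$. For any circuit $c\in L(\Gamma)$, both $\bar P\pm c/k$ are then feasible. Their costs average to at most $\eta/8$ above the optimum, so each is at most $\eta/4$ above it.

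Let $q_t$ be the dimension of the restriction of $L(\Gamma)$ to the edges meeting $B_t$. Given $q\le q_t$, take an edge-minimal $G\subset\Gamma$ whose restricted space has dimension at least $q$. Deleting an edge lowers this dimension by at most one, so it equals $q$. Restriction is injective on $L(G)$: otherwise we could delete an edge in the support of a kernel vector without changing the image. Lemma~\ref{general} applied with $q=t=h+1$ now shows that $q_{h+1}\le h$.

Hence the restrictions of all cheap circuits to the edges meeting $B_{h+1}$ span at most $h$ dimensions. Choose $\Gamma$ from cheap circuits whose restrictions span this space. Since $0\le q_0\le\dots\le q_{h+1}\le h$, some $t\le h$ has $q_t=q_{t+1}$. Take $G$ as above for this $t$ and $q=q_t$. Then $G$ is controllable from $B_{t+1}$, and every cheap circuit agrees with a member of $L(G)$ on the edges meeting $B_{t+1}$.

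Put $w_e=1-2P_e$ on edges at $v_1,v_2,v_3$, and $w_e=0$ elsewhere. Controllability gives a displacement $\xi$ of at most $h$ points of $B_{t+1}$, with $|\xi|\le k^C$, such that
\begin{equation}\label{steer}
\partial_\xi(D\cdot c)=w\cdot c
\end{equation}
on $L(G)$. Both sides involve only edges meeting $B_{t+1}$, so (\ref{steer}) holds for every cheap circuit.

Suppose a cheap circuit touches a vertex of $T$. It must use an edge at $v_1$, $v_2$ or $v_3$ that is not in $T$, because a triangle supports no nonzero balanced vector. On all such edges $P$ is integral, so $w_ec_e=|c_e|$. Hence $w\cdot c\ge1$.

Let $\nu=k^{-C_1}$ with $C_1$ a sufficiently large constant. Consider $x'=x+\nu\xi+\zeta$, where $|\zeta|\le\nu/k$ and $\zeta$ moves only gadget points and the points chosen for $\xi$. Let $D'$ be its distances and $P'$ any optimum. Decompose $P'-P$ as in (F1).

Each circuit $c$ in the decomposition has $D'\cdot c\le0$, by optimality of $P'$. Since $P$ is half-integral, $P+c/4$ is feasible, and
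\[
0\le D\cdot c\le4\sum_i|x_i'-x_i|\le\eta.
\]
So $c$ is cheap. If it touched $T$, Taylor expansion on its near-unit edges and (\ref{steer}) would give
\[
D'\cdot c\ge\nu-C\nu^2|\xi|^2-C\nu/k>0,
\]
a contradiction. Therefore \emph{every optimum at $x'$ equals $\frac12$ on $T$}.

\medskip\noindent{\bf Step 4: Probability.}
Steps 2 and 3 apply to backgrounds and offsets of total probability at least $\frac12$. Partition these according to $I$. Round $\sigma$ and $\nu\xi$ to a grid of mesh $\nu/k^2$. For given $I$ there are at most $k^C$ possible results, including the choice of moved points. One result $(\sigma_I,\xi_I)$ therefore serves a fraction at least $k^{-C}$ of that part.

For those backgrounds and offsets, take any $\sigma$ within $\nu/k^2$ of $\sigma_I$ and add $\xi_I$ to the configuration. By Step 3 the optimum is $\frac12$ on $T$. Adding $\xi_I$ translates boundedly many points and preserves $I$, so it changes the joint density by a bounded factor, and different $I$ give disjoint images.

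The pair $(\sigma,\tau)$ gives orthogonal coordinates for the gadget points, and the density of a sample point on $B$ has order $k/n$. Thus, for the original sample, with probability at least $k^{-C}n^{-m}$ the points $x_1,\dots,x_m$ lie in $B$ and the optimum is $\frac12$ on $T$.

Let $Z$ be the number of sample points in $B$, and $\mathcal E$ the event in the lemma. Summing over ordered $m$-tuples of indices gives
\[
\tfrac12k^{-C}\le\mathbb E[Z^m\mathbb I_{\mathcal E}]\le(\mathbb EZ^{2m})^{1/2}\Pr(\mathcal E)^{1/2}.
\]
Since $\mathbb EZ^{2m}=O(k^{2m})$, the lemma follows. \qed

\subsection*{Proof of Lemma~\ref{scale}}

Fix $A\ge40$. For a constant $c_0>0$ independent of $A$, with probability tending to one, every ball $B(z,a)$ with $z$ in the rescaled support and $a\ge\max(1,|z|/A)$ contains at least $c_0\min(ka^d,n)$ background points. This follows from convexity of the support and Chernoff's bound, applied to $O(A^d)$ balls at each dyadic radius up to the diameter. Also, the counting measure of the background divided by $b_0$ converges vaguely in probability to Lebesgue measure divided by $\omega_d$.

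If the lemma were false, a diagonal argument would give configurations violating its conclusion, with $k\to\infty$, for which this vague convergence holds and the ball estimates hold with $A\to\infty$. In each, take an optimum $P$ and the dual $y$ of least Euclidean norm. Write $K=\Lambda k$.

\smallskip\noindent{\bf (a) The dual is locally bounded.}
Fix $|z|\le A$. Let $i$ maximize $y_i-|x_i-z|/2$, and suppose the maximum exceeds $20$. Put $Y=y_i$. The ball estimate applies to $B(x_i,Y/10)$, and $y_j\le Y+D_{ij}/2$ for all $j$.

All but $K+1$ points $j$ of this ball have $P_{ij}<1$, and hence $y_j\le-0.9Y$. If such a $j$ has $P_{jj'}>0$, then $y_{j'}\ge0.9Y$ and
\[
D_{jj'}\le y_j+y_{j'}\le0.15Y+D_{jj'}/2.
\]
So all these $j'$ lie within $0.4Y$ of $x_i$. Their mutual slacks are negative, so they form a clique of weight-one edges and number at most $K+1$. Counting the degrees of the points $j$ gives
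\[
\big(c_0\min(k(Y/10)^d,n)-K-1\big)\,k/\Lambda\le K(K+1).
\]
Since $n/k\to\infty$, $Y$ is bounded.

Thus $y_j\le C_2+|x_j-z|/2$ for all $j$ and all $|z|\le A$. Taking $z=x_i$ for any $|x_i|\le A$ gives $y_i\le C_2$ and
\begin{equation}\label{far}
s_{ij}\ge D_{ij}/2-2C_2.
\end{equation}
Such an $i$ has an edge with $s_{ij}\le0$, so also $y_i\ge D_{ij}-y_j\ge-C_2$.

\smallskip\noindent{\bf (b) The dual is Lipschitz.}
Suppose $b_i=b_j$ and $y_i-y_j>D_{ij}$. For $\ell\ne i,j$ we have $s_{i\ell}<s_{j\ell}$, so $P_{i\ell}\ge P_{j\ell}$. Equality of degrees forces $P_{i\ell}=P_{j\ell}$. Lower $y_i$ and raise $y_j$ by the same small amount. This preserves $s_{ij}$ and keeps both slacks at $\ell$ in the original interval $[s_{i\ell},s_{j\ell}]$. The result is a dual of smaller norm, a contradiction.

\smallskip\noindent{\bf (c) The limit is constant.}
By (a), (b) and the Arzel\`a--Ascoli theorem, along a subsequence the duals converge locally uniformly to a bounded $1$-Lipschitz function $y$ on $\mathbb R^d$. The degree constraints, (\ref{far}) and vague convergence give, for every $z$,
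\begin{equation}\label{vol}
\operatorname{vol}\{z':|z-z'|<y(z)+y(z')\}\le\omega_d\le\operatorname{vol}\{z':|z-z'|\le y(z)+y(z')\}.
\end{equation}
Let $y^*=\sup y$ and $y_*=\inf y$. The two inequalities give $y(z)+y_*\le1\le y(z)+y^*$, so $y^*+y_*=1$. Condition (\ref{vol}) passes to locally uniform limits of translates. We may therefore assume $y(0)=y^*$, with all values still in $[y_*,y^*]$.

At $z=0$ the open set in (\ref{vol}) contains the open unit ball and has no larger volume. It contains no point of the unit sphere, so $y=y_*$ on that sphere. Take $z$ on it. The closed set in (\ref{vol}) lies in the closed unit ball about $z$ and has full volume, so it is that ball. Hence $y=y^*$ on the unit sphere about $z$. The two spheres intersect, so $y^*=y_*=\frac12$.

The duals thus converge to $\frac12$ on bounded sets. Together with (\ref{far}) for long edges, this gives the conclusion of the lemma along the subsequence, a contradiction. \qed

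\subsection*{Proof of Lemma~\ref{general}}

With probability tending to one, $|I|\le Ck$. Condition on such an $I$ and on the points outside $B$. The points indexed by $I$ are then independent with bounded density on $B$. None of the constants $C$ below depends on $C_0$.

\smallskip\noindent{\bf (a) Separation.}
Among background points in $B$, consider the distance between two points, from a point to $\Pi$, from the line through two points to a third point, and from such a line to $\Pi$. Each is less than $\gamma$ with probability $O(\sqrt\gamma)$. For the last, project onto $\Pi^\perp$, which has dimension at least two. This is where we use $d\ge4$. By a union bound, with probability $1-O(1/k)$ all these distances exceed $k^{-8}$.

Gadget points, and the parts in $B$ of lines through two of them, stay within $O(k^{-9})$ of $\Pi$. It follows that, for all $\sigma\in2\Sigma$, the points in $B$ are $k^{-9}$-separated, and two near-unit edges at a point of $B_{h+2}$ make an angle at least $k^{-C}$. When all three endpoints are gadget points, the angle bound follows instead from their mutual distances. We work on this event.

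\smallskip\noindent{\bf (b) A criterion for control.}
Let $t\le h+2$. Let $G$ have $q=\dim L(G)\le(h+1)^2$, with its edges meeting $B$ near-unit. \emph{Suppose that, whenever $G'\subset G$ and $L(G')\ne0$, the union of the supports of $L(G')$ has a vertex in $B_t$ of degree two or three. Then $G$ is controllable from $B_t$.}

To prove this, start with $G_1=G$. Given $G_j$, choose such a vertex and an edge $e_j$ at it in the union of supports. The two or three edge directions there are $k^{-C}$-separated points on the unit sphere. A triangle inscribed in that sphere with sides at least $\gamma$ has altitudes at least $\gamma^2/2$. So some affine function with slope at most $k^C$ is $1$ at the direction of $e_j$ and $0$ at the others.

The constant term contributes nothing against a balanced vector. Hence a displacement $\xi_j$ of this one vertex, with $|\xi_j|\le k^C$, satisfies $\partial_{\xi_j}(D\cdot c)=c_{e_j}$ on $L(G_j)$. Pick a circuit $c_j\in L(G_j)$ using $e_j$, and put $G_{j+1}=G_j-e_j$. After $q$ steps the matrix $(\partial_{\xi_i}(D\cdot c_j))$ is triangular, with diagonal entries in $\{\pm1,\pm2\}$ and all entries at most $k^C$ in size. This gives the right inverse.

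By the Cauchy--Binet formula, for any $q'$ of these circuits there are also $q'$ coordinates in which their square Jacobian has an inverse of norm at most $k^C$.

\smallskip\noindent{\bf (c) Multiple ties have small measure.}
The following is a quantitative form of the standard estimate for singular sets of semiconcave functions; compare \cite{AAC}. Let $z$ consist of a bounded number $q$ of coordinates of points in $B$, and freeze all other coordinates. Let $\mathcal Q$ be a fixed compact set of edge vectors with $\sum_j|Q_{ij}|\le Ck$, and put $V(z)=\min_{Q\in\mathcal Q}D\cdot Q$.

Call $z$ an \emph{$\eta'$-tie} if the moving points are $k^{-9}$-separated from all others and there are $\bar Q$ and circuits $c_1,\dots,c_q$ such that:
\begin{itemize}
\item all $\bar Q\pm c_j/k$ lie in $\mathcal Q$ and cost at most $V(z)+\eta'$;
\item the Jacobian of $(D\cdot c_j)$ in $z$ has an inverse of norm at most $k^C$.
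\end{itemize}
We claim that \emph{the $\eta'$-ties have Lebesgue measure at most $k^C(\eta')^q$.}

At a tie put $g=\nabla_z(D\cdot\bar Q)$, so $|g|\le Ck$. Choosing the best $j$ and sign, Taylor's formula gives
\[
V(z')\le V(z)+\eta'+g\cdot(z'-z)-\kappa|z'-z|\qquad\text{for }|z'-z|\le\kappa',
\]
where $\kappa,\kappa'$ are fixed negative powers of $k$. Suppose $z'$ is another tie within this distance, whose vector $g'$ has $|g-g'|\le\kappa$. Adding the two inequalities gives $|z-z'|\le2\eta'/\kappa$. Partitioning the possible pairs $(z,g)$ into $k^C$ small cells proves the claim. No union bound over circuits is needed.

Now suppose that the cost and Jacobian conditions involve at most $q-1$ coordinates of $\sigma$, and that a $2\eta$-tie occurs at some $\sigma\in\Sigma$. Moving those coordinates by at most $\eta$ changes costs by $O(k\eta)$ and Jacobians by at most $k^C\eta$. Separation persists by (a). For large $C_0$ we therefore have a $k^2\eta$-tie, with the inverse norm at most doubled, on a subset of $2\Sigma$ whose measure is at least of order $\eta^{q-1}$.

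With $\sigma$ uniform on $2\Sigma$, the gadget and any bounded number of points of $I$ have joint density at most $k^C$. Fubini's theorem gives
\begin{equation}\label{slice}
\Pr(\text{a $2\eta$-tie occurs for some }\sigma\in\Sigma)\le k^C\eta^q/\eta^{q-1}=k^C\eta.
\end{equation}

\smallskip\noindent{\bf (d) No small dense tied graph.}
Except with probability $k^C\eta$, for no $\sigma\in\Sigma$ is there a nonempty $\eta$-tied graph inside $B_{h+2}$ with at most $h+1$ vertices and minimum degree at least four.

Suppose there is one, and take an inclusion-minimal one $G$. Let it have $v$ vertices, of which $v_g$ are gadget points, $v_b$ are background points, and $v_c$ are corners. Its edge lengths involve $v_g+v_c$ coordinates of $\sigma$. Its edges between gadget points belong to $H$. We first check that
\begin{equation}\label{dof}
v_b\ge v_c+2.
\end{equation}
Each corner has at least two background neighbors, and no two corners share one. So $v_b\ge2v_c$, which gives (\ref{dof}) if $v_c\ge2$ or $v_b\ge3$.

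In the remaining case $v_b\le2$. An interior path vertex in $G$ must then be adjacent to both of its $H$-neighbors and to two background vertices. This would put all interior vertices of its path next to the same background point, although two of them are more than $3$ apart. So the gadget vertices of $G$ are all triangle vertices, and there are some because $v\ge5$. Hence $v_c=0$ and $v_b=2$, proving (\ref{dof}).

Delete one edge $e$. By minimality every nonempty subgraph of $G-e$ has a vertex of degree at most three, so (b) applies. Moreover,
\[
\dim L(G-e)\ge(2v-1)-v\ge v_g+v_c+1.
\]
Choose $q=v_g+v_c+1$ of the circuits given by (b). Since $G$ is tied, each has $|D\cdot c_j|/k\le\eta$. They form a $2\eta$-tie for $\mathcal Q=\{\pm c_j/k\}$ and $\bar Q=0$. There are at most $k^C$ choices of the graph, circuits and coordinates, so (\ref{slice}) proves the claim.

\smallskip\noindent{\bf (e) Conclusion.}
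Let $G$ and $t$ be as in the lemma. We verify (b) for $B_{t+1}$. Take $G'\subset G$ with $L(G')\neq0$. By injectivity, the union of the supports of $L(G')$ has a component $F$ meeting $B_t$. All degrees in $F$ are at least two.

Suppose all its vertices in $B_{t+1}$ have degree at least four. Their number is then at most
\[
\sum_{u\in F}\big(\tfrac12\deg_Fu-1\big)=|E(F)|-|V(F)|\le\dim L(G)\le h+1.
\]
A path from $B_t$ that leaves $B_{t+1}$ has at least $h+2$ vertices inside it, because its edges there are near-unit. So $F$ lies inside $B_{t+1}$, contradicting (d). Therefore $G$ is controllable from $B_{t+1}$.

If $\dim L(G)=h+1$, its basis of circuits gives an $\eta$-tie for $\mathcal Q=\mathcal P(b)$, with $q=h+1$. But $\sigma$ has only $h$ coordinates. By (\ref{slice}) and a union bound over the at most $k^C$ choices of coordinates $z$, this happens for some $\sigma\in\Sigma$ with probability at most $k^C\eta$. Taking $C_0$ large completes the proof. \qed

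\end{document}
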